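# THE COMPUTATIONAL THRESHOLD FOR VARIABLE SELECTION WITH QUADRATIC MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In regression with quadratic measurements, exhaustive search selects the $s$ relevant variables out of $p$ from about $s\log p$ observations. Fast methods can need far more. In this paper we locate the computational threshold for Gaussian designs, allowing a linear term of any strength, any error distribution, and any coefficient vector whose nonzero entries are of comparable size. The threshold is $n(1+H_n)=s^2$, where $H_n$ is a squared higher criticism functional of the linear scores. Above it, a polynomial-time estimator has the weak oracle property. Below it, no polynomial of degree $p^{c}$, for a small $c>0$, asymptotically improves on the zero estimator. When the linear term is weak, we obtain the critical sample size with its exact constant. The resulting curve joins the $2s\log(p/s)$ law of linear regression to the Ingster–Donoho–Jin detection boundary.

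*Key words and phrases:* Higher criticism, low-degree polynomials, phase retrieval, phase transition, weak oracle property.

## 1. Introduction and Motivation

A method for high-dimensional variable selection must be both accurate and computable. In linear regression with a well-conditioned design, the two requirements are met at sample sizes of about the same order. This can fail when the response is quadratic in the parameter.

Fan, Kong, Wang and Xiu (2018) introduced the quadratic measurements regression (QMR) model
$$y_i=\beta^TZ_i\beta+x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $\beta\in\mathbb R^p$ has $s$ nonzero entries. They proved that the $\ell_q$-regularized least squares criterion has a local minimizer with the weak oracle property, and proposed a fixed point algorithm. Fan, Yang, Zhang and Wang (2026) studied other nonconvex penalties. These results leave open when a good estimator can be computed. The answer depends on how the two terms of (1.1) are balanced, and the linear term is often the weaker one.

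**Example 1.** In quadratic compressive sensing one observes $y_i=\beta^TW_i\beta+\theta a_i^T\beta+\varepsilon_i$, with Gaussian matrices $W_i$ and vectors $a_i$. For $\theta=0$ and $s<\sqrt p$, known fast methods need about $s^2$ observations. Cosse (2023) asked whether the linear term removes this bottleneck. He showed that a semidefinite program succeeds with about $s^2/\theta^2$ noiseless observations, which is an improvement when the linear term dominates.

**Example 2.** In phase retrieval with a reference wave, the intensity is $(a_i^T\beta+\theta/2)^2$. After subtracting a constant, this is (1.1) with $Z_i=a_ia_i^T$ and $x_i=\theta a_i$. A faint reference gives a weak linear term.

**Example 3.** Fan et al. (2018) closed by proposing the partially linear index model $y=\sum_lf_l(\beta^Ta_l)+x^T\beta+\varepsilon$. If the $f_l$ are even and the covariates are independent and Gaussian, all first-order information about $\beta$ comes from the last regressor, however small it is.

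We give one answer for all three examples. Screen the variables by their linear scores at some threshold, and let TP and FP be the expected numbers of true and false positives. Let $H_n$ be the largest value of $\mathrm{TP}^2/(\mathrm{TP}+\mathrm{FP})$. For every fixed small $\delta>0$ we prove the following.

- If $n(1+H_n)\ge s^2p^{\delta}$, the support can be found exactly in polynomial time.
- If $n(1+H_n)\le s^2p^{-\delta}$, polynomials of degree $p^{\delta/200}$ asymptotically do no better than the zero estimator.

Thus the two terms cooperate. The linear term needs to locate only about $s^2/n$ of the variables, typically a vanishing fraction, and the quadratic term then finds all the others.

The second statement is an unconditional theorem about the low-degree estimators of Schramm and Wein (2022). Such theorems are a standard form of evidence for computational hardness, although they do not exclude every polynomial-time algorithm. We also show that polynomials of polylogarithmic degree succeed above the threshold.

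Earlier work treats the two ends of the model. For purely quadratic measurements, algorithms at $n\approx s^2$ are given by Cai, Li and Ma (2016) and Cosse (2024). Evidence that this order is necessary is given by Brennan and Bresler (2020), Arpino and Venkataramanan (2023) and Cosse (2024). For linear measurements, Bandeira et al. (2022) found the sharp low-degree detection threshold. To our knowledge, no sharp computational threshold was known for the mixed model.

Section 2 specifies the design, and Section 3 states the theorems. Section 4 gives the exact constant for a weak linear term. Section 5 describes the algorithm, and Section 6 discusses limitations. The Supplementary Material that follows contains the proofs.

## 2. The Model with Gaussian Design

Fix an integer $d\ge1$, a symmetric $d\times d$ matrix $\Omega$ and a number $\omega$. We observe independent matrices $X_i\in\mathbb R^{d\times p}$ and $W_i\in\mathbb R^{p\times p}$ with independent $N(0,1)$ entries, and take
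$$Z_i=X_i^T\Omega X_i+\omega(W_i+W_i^T)/2,\qquad x_i=X_i^T\theta ,$$
where $\theta\in\mathbb R^d$ may depend on $p$. For $\|\beta\|=1$, the indices $t_i=X_i\beta$ and $w_i=\beta^TW_i\beta$ form a standard normal vector, and (1.1) becomes
$$y_i=Q_i+\theta^Tt_i+\varepsilon_i,\qquad Q_i=t_i^T\Omega t_i+\omega w_i .$$

More generally, we let $y_i$ be drawn from any known conditional distribution given $(t_i,w_i)$. This distribution may depend on $p$. This covers Example 3 and noiseless measurements.

We measure the strength of the linear term by
$$\zeta(y)=\mathbb E(t_1\mid y_1=y),\qquad \iota=\mathbb E\|\zeta(y_1)\|^2 .$$
The function $\zeta$ is the first of the coefficients that define the generative exponent of Damian et al. (2024). In Example 1, Stein's identity gives $\iota=\theta^2\mathcal I$, where $\mathcal I$ is the Fisher information for location of the law of $y_1$. With $N(0,\sigma^2)$ errors, $\zeta(y)$ is proportional to $y$ and $\iota=\theta^2/(1+\theta^2+\sigma^2)$. In Example 2 without noise, $\iota\sim\theta^2/2$ as $\theta\to0$.

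Limits are taken as $p\to\infty$. We write $S$ for the support of $\beta$, and $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. The norm $\|\cdot\|$ is Euclidean, also for matrices, and $\|\cdot\|_{\rm op}$ is the operator norm. Positive constants $c,C$ do not depend on $p$ and may change from line to line.

## 3. The Computational Threshold

### 3.1. A higher criticism index

**Condition 1** (Comparable Coefficients). We have $\|\beta\|=1$ and $\underline c\le\sqrt s\,|\beta_j|\le\bar c$ for $j\in S$, with fixed positive $\underline c,\bar c$. Moreover, $s\le n$ and $\log s\asymp\log n\asymp\log p$.

The bounds on the coefficients are those of Fan et al. (2018), after normalization.

**Condition 2** (Quadratic Information). There is a known function $\chi$ with $|\chi|\le1$ such that $\kappa=\mathrm{Cov}\{\chi(y_1),Q_1\}$ is bounded below by a positive constant.

In model (1.1) with $(\Omega,\omega)\ne0$, a fixed error law and $\theta\to0$, this holds for $\chi=\tanh$. Indeed, $\kappa$ then converges to the covariance of $Q_1$ with a strictly increasing function of $Q_1$. No moments of the errors are needed.

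**Definition 1.** *Let*
$$T_n(\tau)=\sum_{j\in S}\bar\Phi\big(\tau-\sqrt{n\iota}\,|\beta_j|\big),\qquad H_n=\sup_{\tau\ge0}\frac{T_n(\tau)^2}{T_n(\tau)+p\bar\Phi(\tau)} .\tag{3.1}$$

This is essentially the square of the ideal higher criticism functional of Donoho and Jin (2009). It satisfies $H_n\le s$ and is nondecreasing in $n$.

### 3.2. Weak oracle property and its converse

Fix $\delta\in(0,1)$.

**Theorem 1** (Weak Oracle Property). *Suppose Conditions 1 and 2 hold and*
$$n(1+H_n)\ge s^2p^{\delta}.\tag{3.2}$$
*Let $\hat\beta$ be the output of Algorithm 1 with a fixed $\eta\le\delta/200$ and a sufficiently large constant $C_0$. Then, with probability tending to one,*
$$\operatorname{supp}(\hat\beta)=S,\qquad \min_{\pm}\|\hat\beta\pm\beta\|_\infty\le C\sqrt{\frac{\log p}{n}} .$$
*If also $n\iota/s\to\infty$, the bound holds for $\|\hat\beta-\beta\|_\infty$.*

For the converse, fix any vector satisfying Condition 1. Let $\beta$ be obtained from it by a uniformly random permutation and independent random signs. Let $\mathcal P_D$ consist of the polynomials of degree at most $D$ in the entries of all the $X_i$ and $W_i$, with coefficients that are arbitrary measurable functions of $y=(y_1,\dots,y_n)$. Define
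$$\mathcal R_D=\inf_{f_1,\dots,f_p\in\mathcal P_D}\ \frac1s\sum_{j=1}^p\mathbb E\big(f_j-1\{j\in S\}\big)^2 .$$
The zero estimator has risk one.

**Theorem 2** (Lower Bound). *Suppose Condition 1 holds and*
$$n(1+H_n)\le s^2p^{-\delta}.\tag{3.3}$$
*If $D\le p^{\delta/200}$, then $\mathcal R_D\to1$ and $\inf_{f\in\mathcal P_D^p}\mathbb E\|f-\beta\|^2\to1$.*

**Theorem 3** (Sharpness). *Under Conditions 1 and 2 and (3.2), $\mathcal R_D\to0$ for $D\ge\log^6p$.*

**Remark 1.** The barrier is computational. Suppose Conditions 1 and 2 hold, and add to the candidates in Algorithm 1 the maximizer of $b^TM_1b$ over $s$-sparse unit vectors. By Lemma 3 below and a net argument, this maximizer is consistent up to sign whenever $n/(s\log p)\to\infty$. The proof of Theorem 1 then gives exact selection, whatever the value of $\iota$.

**Remark 2.** We prove Theorem 2 with a dual certificate. From Sohn and Wein (2025) we take this method, and the idea of supporting each term of the certificate on the event that the variables it involves are inactive. Conditioning on an auxiliary Gaussian observation is used by Li (2026) for additive Gaussian models.

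Here the noise is not additive given $y$, and conditioning on the linear scores makes the coordinates of $\beta$ dependent. The new device is an auxiliary observation that is coupled to the data only through directions orthogonal to $\beta$ within small groups of variables. It absorbs the linear term and keeps the groups exactly independent, for every response distribution.

## 4. A Weak Linear Term

In the purely quadratic model, $\iota=0$ and $H_n\asymp s^2/p$, so the threshold is $\min(s^2,p)$ up to a factor $p^{o(1)}$. Between this case and that of a strong linear term, a constant factor in $n$ changes $H_n$ by a power of $p$. The theorems therefore determine the leading constant.

**Corollary 1.** *Assume Conditions 1 and 2. Let $s=p^{1-\vartheta+o(1)}$ and $\iota=p^{-\gamma+o(1)}$, with $0<\gamma<\min(\vartheta,1-\vartheta)$. Suppose $\sqrt s\|\beta\|_\infty\to a$, and that $\sqrt s|\beta_j|\ge a-o(1)$ for at least $sp^{-o(1)}$ indices. Put*
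$$n^*=\frac{2\rho(\vartheta,\gamma)\,s\log p}{a^2\iota},\qquad 
\rho(\vartheta,\gamma)=\begin{cases}\big(\sqrt{\vartheta+\gamma}-\sqrt\gamma\big)^2,&\gamma\le\vartheta/3,\\[2pt] (\vartheta-\gamma)/2,&\gamma\ge\vartheta/3 .\end{cases}$$
*If $\liminf n/n^*>1$, then (3.2) holds for some $\delta>0$. If $\limsup n/n^*<1$, then (3.3) holds for some $\delta>0$.*

As $\gamma\to0$, $\rho$ tends to $\vartheta$, which is the $2s\log(p/s)$ law of the linear model. In general
$$\rho(\vartheta,\gamma)=(\vartheta+\gamma)\,\rho_0\Big(\frac{\vartheta}{\vartheta+\gamma}\Big),$$
where $\rho_0$ is the detection boundary of Ingster (1997) and Donoho and Jin (2004). For $\vartheta>1/2$, $\rho$ tends to $\rho_0(\vartheta)$ as $\gamma\to1-\vartheta$. So when $n$ approaches $s^2$, a barely detectable linear term suffices for exact selection. Rescaled versions of $\rho_0$ also occur as statistical limits in classification (Fan, Jin and Yao (2013)).

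**Remark 3.** Take coefficients of equal magnitude and write $n\iota=2rs\log p$. Marginal screening needs $r>\vartheta$ to find most of the support and $r>(1+\sqrt{1-\vartheta})^2$ to find all of it (Genovese et al. (2012)). For $s=\sqrt p$ and $\iota=p^{-0.4}$ these bounds are $0.5$ and $2.91$, whereas $\rho=0.05$. At this sample size, the purely quadratic model is also below its threshold.

Exact selection by screening is governed by the smallest coefficient. In Corollary 1 it is governed by the largest ones.

## 5. Selection Algorithm

Let $\mathcal T_\lambda$ be any coordinatewise rule with $\mathcal T_\lambda(z)=0$ for $|z|\le\lambda$ and $|\mathcal T_\lambda(z)-z|\le\lambda$ for all $z$. Hard thresholding qualifies, as does the $\ell_q$ operator of Fan et al. (2018) with its threshold set at $\lambda$.

**Algorithm 1**

*Step 0.* Split the sample into $I_1,I_2,I_3$, with $|I_2|=|I_3|=\lfloor\eta n\rfloor$. Set $\lambda=C_0\sqrt{\log p/n}$ and
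$$u=\frac{\sum_{i\in I_1}X_i^T\zeta(y_i)}{\{\sum_{i\in I_1}\|\zeta(y_i)\|^2\}^{1/2}},\qquad M_k=\frac1{|I_k|}\sum_{i\in I_k}\chi(y_i)\{Z_i-\operatorname{tr}(\Omega)I\}.$$
If the denominator of $u$ vanishes, let $u$ be a fixed row of an $X_i$ with $i\in I_1$.

*Step 1.* Form a list of unit vectors. It contains the coordinate vectors, a leading eigenvector of $M_1$, and the normalizations of the nonzero vectors $(\operatorname{sign}(u_j)1\{|u_j|>\tau\})_{j\le p}$ for integers $0\le\tau\le2\sqrt{\log p}+1$.

*Step 2.* Choose $b$ from the list to maximize $\|\mathcal T_\lambda(M_2b)\|$. Let $\tilde\beta$ be the normalization of $\mathcal T_\lambda(M_2b)$.

*Step 3.* Let $\hat\beta$ be the normalization of $\mathcal T_\lambda(M_3\tilde\beta)$, with its sign chosen so that $u^T\hat\beta\ge0$.

Given routines for $\zeta$ and $\chi$, the algorithm runs in polynomial time. It uses neither $s$ nor the magnitudes of the coefficients. In Example 1 with normal errors, $u$ is proportional to the least squares gradient at the origin.

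Spectral starting points are standard, and single-coordinate starting points appear in Wu and Rebeschini (2021). The amplification of weak side information is known in community detection (Kadavankandy et al. (2016)).

## 6. Discussion

The criterion $n(1+H_n)=s^2$ covers full-rank and low-rank measurements, as well as the index model of Example 3. It does not describe the window in which $n(1+H_n)/s^2=p^{o(1)}$. Our proofs also rely on a Gaussian design, and the algorithm uses the response distribution through $\zeta$.

The exponent $\delta/200$ is not optimized. We expect the lower bound to persist up to degree about $s^2/n$, but have not proved this. Finally, lattice methods can outperform low-degree polynomials for discrete coefficients without noise (Gamarnik and Zadik (2018)). Theorem 2 should therefore be read as evidence about algorithms that tolerate noise.

## Supplementary Material

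Write $L=\log p$ and $\ell=\sqrt L$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(p^{-a})$ for every $a$. Inequalities are asserted for large $p$.

### S1. Preliminary lemmas

For nonnegative $\mu=(\mu_j)_{j\in S}$, define $T_\mu$ and $H(\mu)$ by (3.1), with $\mu_j$ in place of $\sqrt{n\iota}|\beta_j|$. Since $T-T^2/(T+x)\le x$ and $p\bar\Phi(2\ell)\le1$,
$$T_\mu(2\ell)\le1+\frac{T_\mu(2\ell)^2}{T_\mu(2\ell)+p\bar\Phi(2\ell)}\le1+H(\mu).\tag{S.1}$$
Hence restricting the supremum to $\tau\le2\ell$ lowers it by at most one. We also use the standard bounds
$$\phi(x)\le(1+x_+)\bar\Phi(x)\quad(x\in\mathbb R),\qquad \bar\Phi(x)\le2\phi(x)\quad(x\ge0).\tag{S.2}$$

**Lemma 1.** *Fix $\eta\in(0,1)$. Let $\mu,\mu'$ be nonnegative, with $\mu_j'\ge\min(\mu_j,4\ell)-\eta\ell$ for all $j$. Then some integer $\tau\in[0,2\ell+1]$ satisfies*
$$1+\frac{T_{\mu'}(\tau+2)^2}{T_{\mu'}(\tau+2)+p\bar\Phi(\tau)}\ge p^{-7\eta}\{1+H(\mu)\}.$$
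*In particular, $1+H(\mu')\ge p^{-7\eta}\{1+H(\mu)\}$.*

*Proof.* Let $\tau_0$ maximize the ratio for $\mu$ on $[0,2\ell]$, and take $\tau=\lceil\tau_0\rceil$. If $\mu_j>4\ell$, then $\bar\Phi(\tau+2-\mu_j')\ge1/2$. Otherwise $\tau+2-\mu_j'\le\tau_0-\mu_j+\eta\ell+3$, and by (S.2) the hazard rate is at most $3\ell$ up to this point. Thus $T_{\mu'}(\tau+2)\ge p^{-3\eta-o(1)}T_\mu(\tau_0)$.

The ratio $T^2/(T+x)$ increases in $T$ and decreases in $x$. Multiplying $T$ by $a\le1$ multiplies it by at least $a^2$. The claims follow. ∎

**Lemma 2.** *For a subsample of size $n'\le n$, stack the $X_i$, $t_i$ and $\zeta_i=\zeta(y_i)$ into $X$, $t$ and $\zeta$. Let $v=\zeta/\|\zeta\|$, or a fixed unit vector if $\zeta=0$, and let $u=X^Tv$. There is an event $\mathcal E$, determined by $y$ and holding w.o.p., on which*
$$\max_i\|\zeta_i\|\le L,\qquad \big|\|\zeta\|-\sqrt{n'\iota}\big|\le CL^2,$$
*and each $u_j-\|\zeta\|\beta_j$ is sub-Gaussian given $y$, with a bounded constant. Moreover, $u=\Lambda\beta+G$, where $G\sim N(0,I)$ and the scalar $\Lambda$ satisfies $|\Lambda-\sqrt{n'\iota}|\le L^3$ w.o.p.*

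*Proof.* By Markov's inequality, $\max_i\mathbb E(e^{\|t_i\|^2/4}\mid y_i)\le e^{L^2/4}$ w.o.p. On this event, Jensen's inequality gives $\|\zeta_i\|\le L$ and $\mathbb E(e^{\|t_i\|^2/L^2}\mid y_i)\le e$. Bernstein's inequality for the variables $\min(\|\zeta_i\|^2,L^2)$ gives $|\|\zeta\|^2-n'\iota|\le C(L^2\sqrt{n'\iota}+L^4)$ w.o.p. Let $\mathcal E$ be the intersection of these two events.

On $\mathcal E$ and given $y$, the variable $v^Tt-\|\zeta\|=\sum_iv_i^T(t_i-\zeta_i)$ is sub-Gaussian with constant $CL$. Finally, $u=(v^Tt)\beta+(I-\beta\beta^T)G$ for a standard normal $G$ independent of $(t,y)$. Take $\Lambda=v^Tt-\beta^TG$, and note that $L|\beta_j|\to0$. ∎

**Lemma 3.** *For fixed unit vectors $a,b$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$|a^T(M_k-\kappa\beta\beta^T)b|\le C\big(\sqrt{x/n}+x/n\big).$$
*If $n\ge p$, then $\|M_k-\kappa\beta\beta^T\|_{\rm op}\le C\sqrt{p/n}$ w.o.p.*

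*Proof.* Gaussian conditioning gives $\mathbb E\{Z_i-\operatorname{tr}(\Omega)I\mid t_i,w_i,y_i\}=(Q_i-\mathbb EQ_i)\beta\beta^T$, so $\mathbb EM_k=\kappa\beta\beta^T$. The summands of $a^TM_kb$ have bounded sub-exponential norms, and Bernstein's inequality applies. The second claim follows by taking $x=Cp$ on a $1/4$-net of the sphere. ∎

### S2. Proof of Theorem 1

We distinguish three cases: (i) $n\ge s^2p^{\delta/4}$; (ii) $n\ge p^{1+\delta/4}$; (iii) neither holds. Let $n_1=|I_1|$.

**Lemma 4.** *In case (iii) there is an integer $\tau\in[0,2\ell+1]$ with the following property. Let $\varphi:\mathbb R\to[-1,1]$ be odd and nondecreasing, with $\varphi(\tau)\le1/p$ and $\varphi(\tau+2)\ge1/2$. Then there is a nonrandom $A\ge s^{-1/2}$ such that, w.o.p.,*
$$\beta^T\varphi(u)=\{1+o(1)\}A,\qquad \|\varphi(u)\|^2\le Cp^{-\delta/2}(n/s)A^2 .$$

*Proof.* Apply Lemma 1 to $\mu_j=\sqrt{n\iota}|\beta_j|$ and $\mu'_j=\sqrt{n_1\iota}|\beta_j|$, with $8\eta$ in place of $\eta$. By (3.2) and $n<s^2p^{\delta/4}$, the number $T=T_{\mu'}(\tau+2)$ satisfies
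$$\frac{T^2}{T+p\bar\Phi(\tau)}\ge\frac{p^{\delta/2}s^2}{n}.\tag{S.3}$$
In case (iii) this implies $T\ge p^{\delta/4}$ and $T\ge p^{\delta/8}s\bar\Phi(\tau)$. The last inequality forces $\sqrt{n_1\iota}>L^3$, so $\Lambda>0$ w.o.p. in Lemma 2.

Let $\varphi_+$ and $\varphi_-$ be the positive and negative parts of $\varphi$, and put
$$N_\pm(x)=\sum_{j\in S}|\beta_j|\,\varphi_\pm\big(x|\beta_j|+\operatorname{sign}(\beta_j)G_j\big),\qquad A=\mathbb EN_+(\sqrt{n_1\iota}).$$
Then $\beta^T\varphi(u)=N_+(\Lambda)-N_-(\Lambda)$ and $\sqrt sA\ge\underline cT/2$.

Changing $x$ by $L^3$ shifts each normal mean by at most $\bar cL^3/\sqrt s$. Within distance $L$ of the mean, this changes the density by a factor $1+o(1)$. Hence $\mathbb EN_+(\sqrt{n_1\iota}\pm L^3)=\{1+o(1)\}A$. The summands lie in $[0,\bar c/\sqrt s]$. Chernoff's bound and the monotonicity of $N_+$ therefore give $N_+(\Lambda)=\{1+o(1)\}A$ w.o.p.

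Chernoff's bound also gives, w.o.p., $\sqrt sN_-(\Lambda)\le C\{s\bar\Phi(\tau)+L^2\}=o(T)$ and
$$\|\varphi(u)\|^2\le\frac{\sqrt s}{\underline c}\{N_+(\Lambda)+N_-(\Lambda)\}+\#\{j\notin S:|G_j|>\tau\}+1\le C\{\sqrt sA+p\bar\Phi(\tau)\}.$$
Combining this with (S.3) and $\sqrt sA\ge\underline cT/2$ proves the lemma. ∎

With probability tending to one, the list in Step 1 contains a vector $b$ with
$$|b^T\beta|\ge p^{\delta/10}\sqrt{s/n}.\tag{S.4}$$
In case (i), take the coordinate vector of the largest $|\beta_j|$. In case (ii), the eigenvector satisfies $|b^T\beta|\to1$ by Lemma 3. In case (iii), apply Lemma 4 to $\varphi(x)=\operatorname{sign}(x)1\{|x|>\tau\}$.

The list has at most $2p$ members and is independent of $M_2$. For large $C_0$, Lemma 3 gives $\|M_2b-\kappa(b^T\beta)\beta\|_\infty\le\lambda$ for all of them, with probability tending to one. Then $\mathcal T_\lambda(M_2b)$ is supported in $S$, and lies within $2\lambda\sqrt s$ of $\kappa(b^T\beta)\beta$. The bound in (S.4) is of larger order than $\lambda\sqrt s$. Hence the maximizer in Step 2 satisfies $|b^T\beta|/(\lambda\sqrt s)\to\infty$, and $|\tilde\beta^T\beta|\to1$.

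In the same way, $\mathcal T_\lambda(M_3\tilde\beta)$ is supported in $S$, and lies within $2\lambda$ of $\kappa(\tilde\beta^T\beta)\beta$ in each coordinate. By (3.2) and $H_n\le s$, we have $\lambda\sqrt s\to0$. Condition 1 now gives exact selection and, after normalization, the error bound.

Finally, $u^T\hat\beta=\Lambda\beta^T\hat\beta+O_P(\sqrt s)$ because $\hat\beta$ is supported in $S$. The sign is therefore correct when $n\iota/s\to\infty$. ∎

### S3. Proof of Theorem 2

We may take $D=\lfloor p^{\delta/200}\rfloor$. Put $K=\lfloor p^{\delta/12}\rfloor$, so that $D^{15}=o(K)$. Steps 1–3 reveal additional information, on which the coefficients of the estimator may depend arbitrarily. This can only lower the risk. Steps 4 and 5 bound the conditional risk.

**Step 1. Blocks and an auxiliary observation.** Since $n\ge s$, (3.3) gives $1+H_n\le sp^{-\delta}$. Taking $\tau=0$ shows $H_n\ge s^2/(4p)$, so $p^\delta\le s\le4p^{1-\delta}$. By (S.1), $T_n(2\ell)<s/2$, and hence $\sqrt{n\iota}\le2\ell\sqrt s/\underline c$. Set
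$$\Lambda_0=\sqrt{n\iota}+\frac{\delta\ell\sqrt s}{30\bar c},\qquad \nu_j=\lceil\Lambda_0|\beta_j|\rceil\le C\ell\quad(j\in S).$$
Lemma 1 with $\eta=\delta/28$ gives $1+H(\nu)\le p^{\delta/4}(1+H_n)$.

Let $s_k$ be the number of coefficients with $\nu_j=k$. Give each of them its own block of $\lfloor p/(Ls_k)\rfloor$ coordinates. These blocks use at most $p$ coordinates in total. Generate $\beta$ by choosing disjoint blocks uniformly at random, and placing each coefficient uniformly in its block with a random sign. This reproduces the prior. We reveal the blocks.

We also reveal $\tilde u=\Lambda_0\beta+G$, where $G\sim N(0,I)$ is independent of $\beta$. Step 2 specifies how $G$ is coupled to the data. Given $\tilde u$, the blocks are independent. Let $\pi_j=\mathbb P(j\in S\mid\tilde u)$. We claim that
$$\mathbb E\sum_j\pi_j^2\le p^{o(1)}\{1+H(\nu)\}\le K^{-6}s^2/n.\tag{S.5}$$

The second inequality follows from (3.3). For the first, consider a block of class $k$, with size $B$ and active coordinate $j^*$. Raising the magnitude of the mean of $\tilde u_{j^*}$ to $k$ makes the observation more informative, which increases $\mathbb E\sum\pi_j^2$ by Jensen's inequality. We may thus assume that, within the block, $\pi_j$ is proportional to $e^{-k^2/2}\cosh(k\tilde u_j)$. The block contributes $\mathbb E\pi_{j^*}$ to (S.5).

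If $B\bar\Phi(k)\le L^2$, then $p\bar\Phi(k)\le2L^3s_k$ and $T_\nu(k)\ge s_k/2$. The whole class then contributes at most $s_k\le10L^3H(\nu)$.

Otherwise, w.o.p. at least $B\bar\Phi(k)/2$ inactive coordinates of the block have $|\tilde u_j|\ge k$. By (S.2), the normalizing sum is then at least $cB/L$. With $Y=|\tilde u_{j^*}|$, we obtain
$$\pi_{j^*}\le\min\Big\{1,\frac{CL^2s_k\,\phi(Y-k)}{p\,\phi(Y)}\Big\}.$$
For an integer $\tau\le2\ell$, the event $Y\in[\tau,\tau+1)$ has probability at most $2\bar\Phi(\tau-k)\le2T_\nu(\tau)/s_k$. On it, (S.2) and $e^k=p^{o(1)}$ give $\phi(Y-k)/\phi(Y)\le p^{o(1)}\bar\Phi(\tau-k)/\bar\Phi(\tau)$. Summed over the class, these events contribute at most
$$p^{o(1)}T_\nu(\tau)\min\Big\{1,\frac{T_\nu(\tau)}{p\bar\Phi(\tau)}\Big\}\le p^{o(1)}H(\nu).$$
The events $Y>2\ell$ contribute at most $2T_\nu(2\ell)\le2\{1+H(\nu)\}$. Summing over $\tau$ and $k$ proves (S.5).

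**Step 2. The coupling.** Combine the blocks into *groups*, each containing between $K$ and $2K$ blocks. For a set $\Gamma$ of coordinates, let $\beta_\Gamma$ agree with $\beta$ on $\Gamma$ and vanish elsewhere. Summing over groups, put
$$\Pi=\sum_\Gamma\frac{\beta_\Gamma\beta_\Gamma^T}{\|\beta_\Gamma\|^2}.$$
This is an orthogonal projection with $\Pi\beta=\beta$. The norms $\|\beta_\Gamma\|$ are known, and are at least $\underline c\sqrt{K/s}$.

Let $X,\zeta,v$ be as in Lemma 2 for the full sample, and write $W=(W_i)_{i\le n}$. By that lemma there is a constant $\varsigma_0<1$ with $\|\zeta\|\le\varsigma_0\Lambda_0$ w.o.p. Put $\varsigma=\min(\|\zeta\|/\Lambda_0,\varsigma_0)$ and
$$G=\varsigma(I-\Pi)X^Tv+\{I-\varsigma^2(I-\Pi)\}^{1/2}G_0,$$
where $G_0\sim N(0,I)$ is independent of everything else.

Given $\beta$, the matrix $X(I-\Pi)$ is independent of $(X\Pi,W,y)$. Therefore $G$ is standard normal and independent of $(\beta,X\Pi,W,y)$. Given these variables and $G$, the matrix $X(I-\Pi)$ is Gaussian, with
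$$\text{mean }\ \varsigma\,vG^T(I-\Pi)\qquad\text{and covariance }\ (I-\varsigma^2vv^T)\otimes(I-\Pi).\tag{S.6}$$

Call a group *free* if $\sum_{j\in\Gamma}\pi_j^2\le1/K$. Let $F$ be the union of the free groups and $R$ its complement. Let $\mathcal F$ be generated by $y$, $\tilde u$, $\beta_R$, the columns $X_R$, and the entries of the $W_i$ in $R\times R$. We reveal $\mathcal F$, and call the remaining design entries free. Define
$$m=\|\beta_R\|^2,\quad t_i^R=X_i\beta_R,\quad w_i^R=\beta_R^TW_i\beta_R,\quad t_i^F=t_i-t_i^R,\quad w_i^F=w_i-w_i^R .$$

Since $R$ is determined by $\tilde u$, conditional laws given $\mathcal F$ can be computed with $R$ held fixed. Given $\beta$, the following four collections are independent:

(a) the revealed design entries and $(G_0)_R$;

(b) the pairs $(t_i^F,w_i^F)$, whose coordinates have variances $1-m$ and $1-m^2$ respectively;

(c) the Gaussian residuals of $(X\Pi)_F$ and of the free entries of $W$, after regression on (b);

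(d) $\{X(I-\Pi)\}_F$ and $(G_0)_F$.

The responses are generated from (a) and (b), and $G_R$ is a function of (a), $y$ and $\beta_R$. The vector $G_F$ is standard normal given (a), (b), (c) and $y$. Consequently, the likelihood of $\mathcal F$ depends on $\beta_F$ only through $\tilde u_F=\Lambda_0\beta_F+G_F$. So the free blocks remain independent given $\mathcal F$, with the same probabilities $\pi_j$.

Given $(\mathcal F,\beta)$, the collections (b), (c) and (d) remain independent. The law of (c) is unchanged, and the matrix in (d) follows (S.6). The pairs in (b) are independent over $i$. Each has its conditional law given $(y_i,t_i^R,w_i^R)$, which does not depend on $\beta_F$.

**Step 3. A good event and the conditional generating function.** Let $\mathcal G$ be the event that
$$g_\Gamma=\beta_\Gamma^T(\tilde u-\Lambda_0\beta)/\|\beta_\Gamma\|$$
satisfies $|g_\Gamma|\le L$ for every free group. When $m<1$, put $\Delta_i=\mathbb E(t_i^F\mid\mathcal F)/(1-m)-\zeta_i$. With probability tending to one,
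$$\begin{gathered}\sum_j\pi_j^2\le\frac{s^2}{K^5n},\qquad |S\cap R|\le\frac{2s^2}{K^3n},\qquad \sum_i\|\Delta_i\|^2\le\frac sK,\qquad \mathbb P(\mathcal G\mid\mathcal F)\ge\frac12,\\ \varsigma\Lambda_0=\|\zeta\|,\qquad\max_i\|\zeta_i\|\le L,\qquad\max_i\mathbb E\big(e^{\|(t_i^F,w_i^F)\|}\mid\mathcal F\big)\le np .\end{gathered}\tag{S.7}$$

The first bound follows from (S.5). It implies the second, since at most $K\sum\pi_j^2$ groups are not free. In particular $m\le Cs/(K^3n)$. Each $g_\Gamma$ is unconditionally standard normal, so $\mathbb P(\mathcal G)\to1$. Given $(\beta,\tilde u)$, the triple $(X\Pi,W,y)$ has its original law. The bounds other than the third thus follow from Markov's inequality and Lemma 2.

For the third bound, condition on $(\beta,\tilde u)$ and write
$$(1-m)\Delta_i=\big\{\mathbb E(t_i\mid y_i,t_i^R,w_i^R)-\mathbb E(t_i\mid y_i)\big\}-t_i^R+m\zeta_i .$$
The last two terms have second moments $O(m)$. Since $y_i$ depends on the design only through $(t_i,w_i)$, the mutual information satisfies
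$$I\{(t_i,w_i);(t_i^R,w_i^R)\mid y_i\}\le I\{(t_i,w_i);(t_i^R,w_i^R)\}=-\tfrac d2\log(1-m)-\tfrac12\log(1-m^2)\le Cm .$$
Truncating $t_i$ at norm $L$ and applying Pinsker's inequality gives $\mathbb E\|\Delta_i\|^2\le CL^2m+e^{-cL^2}$. Markov's inequality completes (S.7).

Fix a value of $\mathcal F$ satisfying (S.7), and write $\mathbb P'$ and $\mathbb E'$ for conditioning on $\mathcal F$ and $\mathcal G$. Given $\mathcal F$, each $g_\Gamma$ depends only on $\beta_\Gamma$. Hence the free groups are independent under $\mathbb P'$. For $U\subset F$, using $\pi_j\le K^{-1/2}$,
$$\mathbb P'(U\subset S)\le2\prod_{j\in U}\pi_j,\qquad\text{and}\qquad \mathbb P'(\beta_U=0)\ge\tfrac12\ \text{ if }|U|\le2D.\tag{S.8}$$

Let $z=(z_i)$ be dual to $X_F$, and let $z'=(z_i')$ be dual to the free entries of $W$. Extend both by zero, and put $z_0=z^Tv$. We use the conditional laws of Step 2 and the identity
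$$\varsigma G^Tz_0=\varsigma\tilde u^Tz_0-\sum_i\zeta_i^Tz_i\beta .$$
The moment generating function of the free entries, given $(\mathcal F,\beta)$, is then
$$\exp\Big\{\tfrac12\|z\|^2+\tfrac12\|z'\|^2-\tfrac12\varsigma^2\|z_0\|^2+\varsigma\tilde u^Tz_0\Big\}\,\Psi(z_0,z,z').\tag{S.9}$$
Here, with $a_\Gamma=\beta_\Gamma^Tz_0/\|\beta_\Gamma\|$,
$$\Psi=\prod_{i=1}^nN_i(z_i\beta,\ \beta^Tz_i'\beta)\prod_{\Gamma\text{ free}}\exp\big(-\varsigma g_\Gamma a_\Gamma+\tfrac12\varsigma^2a_\Gamma^2\big),\tag{S.10}$$
$$N_i(a,b)=\mathbb E\Big[\exp\Big\{\frac{a^Tt_i^F-\|a\|^2/2}{1-m}+\frac{bw_i^F-b^2/2}{1-m^2}-\zeta_i^Ta\Big\}\,\Big|\,\mathcal F\Big].$$
We have $N_i(0)=1$ and $\nabla_aN_i(0)=\Delta_i$. The coupling has thus replaced the first-order coefficient $\zeta_i$ by the much smaller $\Delta_i$.

By (S.7) and Jensen's inequality, $N_i$ is analytic and bounded by a constant on a complex polydisc of radius $c/L$. The same holds for each group factor as a function of $a_\Gamma$. By Cauchy's estimate, their derivatives at zero of order $k$, for $1\le k\le D$, are at most $(CLD)^k$.

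**Step 4. The certificate.** Regard $z_0,z,z'$ in (S.10) as independent formal variables. Call their coordinates *legs* of types 0, 1 and 2 respectively. A leg of type 0 has one index in $F$. A leg of type 1 has a sample, a row, and one index in $F$. A leg of type 2 has a sample and two indices, at least one in $F$.

For a multiset $\alpha$ of legs, let $V(\alpha)$ be the set of its indices in $F$, and let $\psi_\alpha=\partial^\alpha\Psi(0)$. Then $\psi_\alpha$ is a function of $\beta$ that vanishes unless $V(\alpha)\subset S$.

Fix $j\in F$ and a function $\xi$ of $\beta_j$ with $|\xi|\le1\{j\in S\}$. For $|\alpha|\le D$, define $k_\alpha$ recursively by
$$\mathbb E'(\xi\psi_\alpha)=\sum_{\alpha'\le\alpha}\binom{\alpha}{\alpha'}k_{\alpha'}\,\mathbb E'\big(\psi_{\alpha-\alpha'}\mid\beta_{V(\alpha')}=0\big).\tag{S.11}$$
The coefficient of $k_\alpha$ is one. A term vanishes unless $V(\alpha')$ and $V(\alpha-\alpha')$ are disjoint, in which case its binomial coefficient is one. With $\mathbf z=(z_0,z,z')$, (S.11) says that
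$$\mathbb E'(\xi\Psi)=\sum_{|\alpha|\le D}\frac{k_\alpha}{\alpha!}\,\mathbf z^\alpha\,\mathbb E'(\Psi\mid\beta_{V(\alpha)}=0)\quad\text{up to degree }D.\tag{S.12}$$

Let $\Sigma=I-\varsigma^2vv^T$. Replace each free column $X_{\cdot l}$ by $\Sigma^{-1/2}(X_{\cdot l}-\varsigma\tilde u_lv)$, and let $Y$ collect these columns and the free entries of $W$. Given $\mathcal F$, every $f\in\mathcal P_D$ is a polynomial in $Y$ of degree at most $D$. By (S.9),
$$\mathbb E'\big(e^{\langle Y,\mathbf x\rangle-\|\mathbf x\|^2/2}\mid\beta\big)=\Psi(J\mathbf x).\tag{S.13}$$
Here the linear map $J$ sends $\mathbf x=(\bar z,z')$ to $(z^Tv,z,z')$, with $z=\Sigma^{-1/2}\bar z$. It acts column by column, and $\|J\|_{\rm op}^2\le2/(1-\varsigma_0^2)$.

If $\beta_U=0$, the right side of (S.13) involves no variable with an index in $U$. Given such a $\beta$, the entries of $Y$ with an index in $U$ are therefore independent $N(0,1)$ variables, independent of the other entries.

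Write $\sum k_\alpha(J\mathbf x)^\alpha/\alpha!=\sum\tilde k_\alpha\mathbf x^\alpha/\alpha!$. This substitution preserves the degree and the set $V$ of every monomial. With $\mathrm{He}_\alpha$ the product Hermite polynomials, define
$$h=\sum_\alpha\frac{\tilde k_\alpha}{\alpha!}\,\mathrm{He}_\alpha(Y)\,\frac{1\{\beta_{V(\alpha)}=0\}}{\mathbb P'(\beta_{V(\alpha)}=0)} .$$
For a standard normal $N$ we have $\mathbb E\{\mathrm{He}_k(N)e^{xN-x^2/2}\}=x^k$. Hence $\mathbb E'(he^{\langle Y,\mathbf x\rangle-\|\mathbf x\|^2/2})$ is the right side of (S.12) at $\mathbf z=J\mathbf x$. Comparing coefficients gives $\mathbb E'(hf)=\mathbb E'(\xi f)$ for all $f\in\mathcal P_D$. Therefore
$$\mathbb E'(f-\xi)^2=\mathbb E'\xi^2-\mathbb E'h^2+\mathbb E'(f-h)^2\ge\mathbb E'\xi^2-\mathbb E'h^2 .\tag{S.14}$$

The terms of $h$ are orthogonal. Indeed, when two of the indicators both equal one, all entries in the two Hermite polynomials are independent standard normal variables.

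Next, $l!\sum_{|\alpha|=l}k_\alpha^2/\alpha!$ is the squared Euclidean norm of the $l$th derivative tensor of $\sum k_\alpha\mathbf z^\alpha/\alpha!$ at zero. Composition with $J$ multiplies it by at most $\|J\|_{\rm op}^{2l}$. With (S.8), this gives
$$\mathbb E'h^2\le2\sum_\alpha\frac{\tilde k_\alpha^2}{\alpha!}\le2\sum_{|\alpha|\le D}C^{|\alpha|}k_\alpha^2 .\tag{S.15}$$

**Step 5. Bounding the certificate.** Form a graph whose nodes are the group of $j$ and the samples and free groups met by $\alpha$. Each leg joins all the nodes that it meets. Call $\alpha$ connected if this graph is connected.

*If $\alpha$ is not connected, then $k_\alpha=0$.* To see this, write $\alpha=\alpha_1+\alpha_2$, where $\alpha_1$ contains the legs in the component of the group of $j$. By induction on $|\alpha|$, the only terms of (S.11) that can be nonzero are those with $\alpha'=\alpha$ or $\alpha'\le\alpha_1$. By the product form (S.10) and the independence of the groups, the latter terms sum to $\mathbb E'(\xi\psi_{\alpha_1})\mathbb E'\psi_{\alpha_2}$. This equals the left side of (S.11), so $k_\alpha=0$.

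Give the legs of $\alpha$ the following weights, and let $\operatorname{wt}(\alpha)$ be their product.

- A leg of type 0 has weight $K^{-1/2}$.
- A leg of type 1 has weight $s^{-1/2}$. This is multiplied by $\|\Delta_i\|$ if it is the only leg of $\alpha$ in its sample $i$.
- A leg of type 2 has weight $s^{-1}$, or zero if it has an index in $R\setminus S$.

For $\alpha'\le\alpha$, the derivative bounds of Step 3 show that $|\psi_{\alpha'}|$ is at most $D^{2|\alpha'|}1\{V(\alpha')\subset S\}$ times the product of the weights of its legs.

Iterating (S.11) writes $k_\alpha$ as a signed sum over ordered decompositions $\alpha=\alpha_0+\dots+\alpha_l$. The sets $V(\alpha_0),\dots,V(\alpha_l)$ are disjoint, and only $\alpha_0$ may be empty. The corresponding term is
$$\mathbb E'(\xi\psi_{\alpha_0})\prod_{a=1}^l\mathbb E'\big(\psi_{\alpha_a}\mid\beta_{V(\alpha_0+\dots+\alpha_{a-1})}=0\big).$$
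There are at most $(2D)^{|\alpha|}$ decompositions. By (S.8),
$$|k_\alpha|\le2(8D^3)^{|\alpha|}\operatorname{wt}(\alpha)\prod_{l\in V(\alpha)\cup\{j\}}\pi_l .$$
Substituting into (S.15) gives
$$\mathbb E'h^2\le8\pi_j^2\sum_{\alpha\text{ connected},\ |\alpha|\le D}D^{7|\alpha|}\operatorname{wt}(\alpha)^2\prod_{l\in V(\alpha)\setminus\{j\}}\pi_l^2 .\tag{S.16}$$

We build $\alpha$ outward from the group of $j$, always adding a leg that meets a node already visited. A free index $l\ne j$ is charged $\pi_l^2$ when it first appears. An index in $R\setminus S$ is charged zero, and every other use of an index is charged one.

The choices of an index in a visited group have total charge at most $S_1=(2D+1)(1+1/K)$. By (S.7) and (3.3), the choices of an arbitrary index have total charge at most
$$S_2=2D+1+\sum_l\pi_l^2+|S\cap R|\le\frac{s^2}{K^2n}\le\frac{s}{K^2}.$$
Every connected $\alpha$ is produced by a sequence of the following moves. The second column bounds the sum, over all ways of making the move, of the squared weights times the charges.

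| Move | Bound |
|---|---|
| A leg of type 0 in a visited group | $S_1/K$ |
| A leg in a visited sample | $D(dS_2/s+S_2^2/s^2)$ |
| A leg of type 2 from a visited group to a new sample | $2nS_1S_2/s^2$ |
| A leg of type 1 from a visited group to a new sample that has no other leg | $dS_1\sum_i\lVert\Delta_i\rVert^2/s$ |
| A leg of type 1 from a visited group to a new sample, together with a second leg in that sample | $(ndS_1/s)(dS_2/s+S_2^2/s^2)$ |

Each bound is at most $CD/K$, and each move adds at most two legs. The sum in (S.16) is therefore at most $\sum_{l\ge0}(CD^{15}/K)^l\le2$. Thus $\mathbb E'h^2\le16\pi_j^2$.

Take $\xi=1\{j\in S\}$ and sum (S.14) over $j\in F$. By (S.7),
$$\sum_j\mathbb E'\big(f_j-1\{j\in S\}\big)^2\ge s-|S\cap R|-16\sum_j\pi_j^2=\{1-o(1)\}s .$$
Since (S.7) and $\mathcal G$ hold with probability tending to one, $\mathcal R_D\to1$. Taking $\xi=\sqrt s\beta_j/\bar c$ instead gives $\mathbb E'\|f-\beta\|^2\ge1-m-16\bar c^2\sum_j\pi_j^2/s$, which proves the second assertion. ∎

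### S4. Proof of Theorem 3

We construct statistics $q_j$ that are polynomials of degree $O(L^5)$ with two properties. First, w.o.p.,
$$c\le|q_j|\le C\quad(j\in S),\qquad |q_j|\le p^{-c}\quad(j\notin S).\tag{S.17}$$
Second, their moments of a prescribed fixed order are bounded by a power of $p$. The constants in (S.17) do not depend on that order.

This suffices. Take $f_j=1-\{1-(q_j/C)^{2k}\}^l$, with fixed integers $k\ge1/c$ and $l$. On (S.17), the error is $O(p^{-2})$ off $S$ and at most $\{1-(c/C)^{2k}\}^l$ on $S$. The complementary event contributes $o(1)$, by the Cauchy–Schwarz inequality. Since $l$ is arbitrary, $\mathcal R_D\to0$.

We use the cases of Section S2. By Lemma 3, any $b$ independent of $M_2$ satisfies, w.o.p.,
$$\|M_2b-\kappa(b^T\beta)\beta\|_\infty\le CL\|b\|/\sqrt n.\tag{S.18}$$

In case (i), take $q_j=s(M_2)_{jj}$.

In case (ii), take $q_j=s\{M_2(M_1/\kappa)^aM_2\}_{jj}$ for a large fixed integer $a$. By Lemma 3, w.o.p. $\|M_2\|_{\rm op}\le C$ and $(M_1/\kappa)^a=\{1+o(1)\}bb^T+O(p^{-2})$ in operator norm, where $b$ is the leading eigenvector. In both cases (S.18) gives (S.17). The moment bound holds because the degree is fixed and $\chi$ is bounded.

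In case (iii), if $\sqrt{n_1\iota}>5\ell\sqrt s/\underline c$, discard observations from $I_1$ until this quantity lies between $4\ell\sqrt s/\underline c$ and $5\ell\sqrt s/\underline c$. The hypothesis of Lemma 1 still holds, and so does Lemma 4. We apply the latter to
$$\varphi(x)=\bar\Phi\{L(\tau+1-x)\}-\bar\Phi\{L(\tau+1+x)\}.$$

This function is the convolution of a function bounded by one with $N(0,L^{-2})$. For fixed $B$, the $k$th normalized Hermite coefficient of $x\mapsto\varphi(Bx)$ is therefore at most $(1+B^{-2}L^{-2})^{-k/2}$ in absolute value. Cramér's inequality states that $|\mathrm{He}_k(x)|\le2\sqrt{k!}\,e^{x^2/4}$. Truncation at degree $L^5$ thus gives a polynomial $\tilde\varphi$ with
$$|\tilde\varphi(x)-\varphi(x)|\le\exp\{-c_BL^3+x^2/(4B^2)\}\qquad(x\in\mathbb R),$$
for some $c_B>0$. Take $q_j=1_{\mathcal E}\sqrt s\{M_2\tilde\varphi(u)\}_j/A$, with $\mathcal E$ from Lemma 2. The number $A$ depends only on the magnitudes of the coefficients.

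Since $\|u\|_\infty\le L$ w.o.p., Lemma 4 and (S.18) give (S.17). On $\mathcal E$, each $u_j$ is conditionally sub-Gaussian with a bounded constant, around a center of size $O(\ell)$. Choosing $B$ large therefore gives the moment bound. ∎

### S5. Proof of Corollary 1

Since $n(1+H_n)$ increases in $n$, it is enough to consider $n\sim2rs\log p/(a^2\iota)$ with fixed $r\in(0,\vartheta)$. Put $\tau=x\sqrt{2\log p}$. By (S.1) we may restrict to $x\le\sqrt2$. Uniformly in this range,
$$T_n(\tau)=s\,p^{-(x-\sqrt r)_+^2+o(1)},\qquad p\bar\Phi(\tau)=p^{1-x^2+o(1)} .$$
Hence $n(1+H_n)/s^2=p^{\gamma-\min\{g(r),1-\vartheta\}+o(1)}$, where
$$g(r)=\min_x\max\big\{(x-\sqrt r)_+^2,\ \vartheta+2(x-\sqrt r)_+^2-x^2\big\}.$$
The first expression is nondecreasing in $x$. The second decreases until $x=2\sqrt r$ and then increases. They cross at $x=(\vartheta+r)/(2\sqrt r)$. The minimum is attained at the smaller of these two points, so
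$$g(r)=\begin{cases}\vartheta-2r,&r\le\vartheta/3,\\ (\vartheta-r)^2/(4r),&\vartheta/3\le r<\vartheta.\end{cases}$$
This function is strictly decreasing, and equals $\gamma$ at $r=\rho(\vartheta,\gamma)$. Since $\gamma<1-\vartheta$, the exponent is positive for $r>\rho$ and negative for $r<\rho$. ∎
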